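\documentclass[12pt,twoside]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{rem}[theo]{Remark}
\newcommand{\e}{\varepsilon}
\newcommand{\te}{\tilde\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Lk}{\mathcal{L}}
\newenvironment{pf}{\par\noindent{\bf Proof.} }{\hfill$\Box$\par\medskip}

\begin{document}

\title{\bf A note on testing for Gaussian innovations in AR-ARCH models of arbitrary order and smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study nonparametric AR-ARCH models of order $d$ whose conditional mean and variance functions have H\"older smoothness $s>0$ and $r>0$. For all $d$, $s$ and $r$ we construct a Cram\'er-von Mises test for normality of the innovations that is asymptotically distribution-free and consistent. It needs neither a mixing rate nor moments of the observations. If $\min(3s,s+r,2r)>d/2$, it behaves like the classical normality test applied to the unobserved innovations, and this condition is sharp. Otherwise finitely many Hermite directions cannot be detected at the rate $n^{-1/2}$. We identify these directions and determine the maximin local power.
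\end{abstract}

\section{Introduction}

Time series with nonlinear conditional mean and conditional variance (AR-ARCH or CHARN models) are often assumed to have Gaussian innovations. Prediction intervals, conditional quantiles and the critical values of several specification tests depend on this assumption. To check it without specifying the two functions, one has to work with nonparametric residuals. We ask how much this costs, depending on the regularity of the functions.

Neumeyer \& Selk (2012) proposed a Cram\'er-von Mises test for models of order one, based on an expansion by Selk \& Neumeyer (2013). They assume four derivatives of both functions, a polynomial mixing rate and more than five moments of the observations, and they conjecture an extension to higher order and to covariates. The homoscedastic case of order one is treated by M\"uller, Schick \& Wefelmeyer (2009), ARCH(1) models by Koul \& Zhu (2015), and parametric models by Koul \& Ling (2006). For covariates of dimension $d$, residual empirical processes are studied by Neumeyer \& Van Keilegom (2010) for independent data and by Neumeyer, Omelka \& Hudecov\'a (2019) for time series. The latter paper, which concerns copulas, needs more than $3d/2$ derivatives and a polynomial $\beta$-mixing rate. We know of no earlier result for this testing problem that allows arbitrary smoothness or gives a matching lower bound.

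Let the mean function have H\"older smoothness $s>0$ and the variance function smoothness $r>0$. Our results are expressed through
\begin{equation}\label{gamma}
\begin{split}
\gamma_j&=\min\{is+lr:\ i,l\in\mathbb N_0,\ i+2l=j\},\\
\J^*&=\{1,2\}\cup\{j\ge3:\gamma_j\le d/2\}.
\end{split}
\end{equation}
The set $\J^*$ is finite. We estimate the innovation distribution so that, under the null hypothesis, the estimator behaves like the empirical distribution function of the true innovations with the Hermite components of degrees $j\in\J^*$ removed (Theorem \ref{theo1}). This gives a consistent, asymptotically distribution-free test for all $d,s,r$. It detects every local alternative of order $n^{-1/2}$ whose score is not a combination of those Hermite polynomials. No test detects the remaining ones uniformly over all H\"older balls (Theorem \ref{theo2}). In particular, the expansion used by Neumeyer \& Selk (2012) can be attained uniformly if and only if
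\begin{equation}\label{region}
\min(3s,\ s+r,\ 2r)>d/2 .
\end{equation}
For $d=1$, four derivatives are thus replaced by $s>1/6$, $r>1/4$ and $s+r>1/2$. We also correct the limit distribution stated in that paper, see Remark \ref{rem-corr}.

The construction combines several known ideas. Bontemps \& Meddahi (2005) exploit the insensitivity of Hermite moments to parametric estimation of mean and variance. Removing all Hermite components up to a fixed degree is an instance of the projected scores of Waterman \& Lindsay (1996) and of higher-order orthogonality, see Mackey, Syrgkanis \& Zadik (2018) and Bonhomme, Jochmans \& Weidner (2024). Products of undersmoothed estimators from separate samples are used by Newey \& Robins (2018) and McClean et al.\ (2024). Our regression weights are a local version of the predictable weights of Deshpande et al.\ (2018). The lower bound uses random bumps with matched moments, as do Wang et al.\ (2008) and Shen et al.\ (2020) for variance estimation.

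The test is derived in section \ref{sec-main}. Its local power and optimality are the subject of section \ref{sec-opt}, and section \ref{sec-special} specializes to AR and ARCH models. Section \ref{sec-ex} gives examples. The assumptions are stated and verified in appendix \ref{sec-tech}.

\section{Main results}

\subsection{AR-ARCH model}\label{sec-main}

We observe $(Z_t,X_t)\in\R^d\times\R$, $t=1,\dots,n$, where
\begin{equation}\label{mod}
X_t=m(Z_t)+\sigma(Z_t)\e_t,\qquad \sigma>0 .
\end{equation}
The $\e_t$ are iid with distribution function $F$, mean zero and variance one, and $\e_t$ is independent of the $\sigma$-field $\F_{t-1}$ generated by $Z_1,\dots,Z_t,X_1,\dots,X_{t-1}$. The AR-ARCH model of order $d$ is the case $Z_t=(X_{t-1},\dots,X_{t-d})$, but $Z_t$ may also contain covariates. The hypothesis is $H_0:F=\Phi$, where $\Phi$ is the standard normal distribution function with density $\varphi$.

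Write $\|\cdot\|$ for the norm of $L^2(\Phi)$. Define the Hermite polynomials by $\sum_{j\ge0}\mathsf H_j(x)u^j/j!=e^{ux-u^2/2}$. Then $\|\mathsf H_j\|^2=j!$ and $\int_{-\infty}^y\mathsf H_j\,d\Phi=-\varphi(y)\mathsf H_{j-1}(y)$ for $j\ge1$. Hence, for finite $\J\subset\mathbb N$,
\[
\xi^{\J}_y(x)=I\{x\le y\}-\Phi(y)+\varphi(y)\sum_{j\in\J}\frac{\mathsf H_{j-1}(y)\mathsf H_j(x)}{j!}
\]
is the projection of $I\{\cdot\le y\}$ onto the orthogonal complement of the constants and the $\mathsf H_j$, $j\in\J$.

Fix a finite set $\J\supset\J^*$ of positive integers and put
\[
J=5\big(\lfloor\tfrac12\max\J\rfloor+1\big)\ge10,\qquad k_n=e^{\sqrt{\log n}},\qquad \ell_n=\lfloor n/\log n\rfloor .
\]
The test depends on $s$ and $r$ only through the choice of $\J$. Throughout, $n$ is large, $C$ is a generic constant, and $\lesssim$ denotes inequality up to a factor $C(\log n)^C$. Note that $k_n=n^{o(1)}$ dominates every such factor.

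\medskip
{\bf Regression weights.} At the start of the sample we place $6J+3$ training blocks of length $\ell_n$, each followed by a gap of length $\ell_n$. The remaining times form the evaluation block $\mathcal E$. We divide the window $D_n=[-R_n,R_n)^d$ from the appendix into half-open cubes, called cells, of side $h$, where $h$ is one of
\[
h_0=1/\lceil n^{2/(5d)}\rceil,\qquad h_1=1/\lceil (n/k_n^3)^{1/d}\rceil .
\]
Let $\lambda=k_n/(nh^d)$. Its two values are $\lambda_0\sim k_nn^{-3/5}$ and $\lambda_1\sim k_n^{-2}$.

Let $\psi$ be the vector of an orthonormal basis, in $L^2[0,1]^d$, of the polynomials of total degree less than $d/2$. Split $[0,1)^d$ into a fixed number $M$ of congruent subcubes, so small that
\begin{equation}\label{gram}
\Big\|\frac1M\sum_{i=1}^M\psi(u_i)\psi(u_i)^\top-\mathrm{Id}\Big\|_{\rm op}\le\frac12
\end{equation}
whenever $u_i$ lies in the $i$th subcube for each $i$. Rescaling gives a vector $\psi_Q$ and $M$ subcells for each cell $Q$.

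Given a training block and a cell $Q$, select the first time at which $Z_t$ lies in subcell $1$, then the first later time at which it lies in subcell $2$, and so on up to $M$. These $M$ times form a round. Continue in the same way until $K=\lceil2\lambda^{-1}\log n\rceil$ rounds are complete or the block ends. Put
\[
G_k=\frac1M\sum_{t\text{ in round }k}\psi_Q(Z_t)\psi_Q(Z_t)^\top,\qquad A_0=\mathrm{Id},\qquad A_k=(\mathrm{Id}-\lambda G_k)A_{k-1}.
\]
For $z\in Q$ define
\[
W_t(z)=\frac{\lambda}{M}\,\psi_Q(Z_t)^\top A_{k-1}\psi_Q(z)
\]
if $t$ is selected for $Q$ in round $k$, and $W_t(z)=0$ otherwise. Unlike local polynomial weights, $W_t(z)$ does not depend on later design points. Moreover it vanishes unless $z$ and $Z_t$ share a cell.

\medskip
{\bf The test statistic.} Group the training blocks into triples $\nu=0,\dots,2J$. Use $h=h_0$ for $\nu=0$ and $h=h_1$ otherwise. Let $\hat m_\nu$ and $\hat m_\nu'$ be the estimator $\sum_tW_t(z)X_t$, computed from the first and from the second block of triple $\nu$. From the third block compute
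\[
\hat v_\nu(z)=\sum_tW_t(z)\big(X_t-\hat m_\nu(Z_t)\big)\big(X_t-\hat m_\nu'(Z_t)\big).
\]
Triple $0$ supplies the residuals
\[
\te_t=\frac{X_t-\hat m_0(Z_t)}{\tilde\sigma(Z_t)},\qquad \tilde\sigma^2=\max(\hat v_0,1/n).
\]
The other triples supply estimators of $\mathsf H_j(\e_t)$. Let $S_i(x_1,\dots,x_J)$ be the average of all products of $i$ entries with distinct indices, with $S_0=1$. For $j\le J$ put
\[
\hat{\mathsf H}_{j,t}=\frac1{\tilde\sigma^{j}}\sum_{i+2l=j}\frac{j!}{i!\,l!}\,S_i\big(X_t-\hat m_1,\dots,X_t-\hat m_J\big)\,S_l\Big(-\frac{\hat v_{J+1}}2,\dots,-\frac{\hat v_{2J}}2\Big),
\]
where all functions are evaluated at $Z_t$.

With the lag $q$ from assumption (Z), let
\[
w_t=I\{t-q\in\mathcal E,\ Z_{t-q}\in D_n,\ Z_t\in D_n\},\qquad N=\sum_{t=1}^nw_t .
\]
Let $\hat\theta_j$ be the point of $[-1/\log n,1/\log n]$ nearest to
\begin{equation}\label{theta}
\frac1N\sum_tw_t\big(\mathsf H_j(\te_t)-I\{j\notin\J\}\hat{\mathsf H}_{j,t}\big).
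\end{equation}
Our estimator and test statistic are
\begin{align*}
\hat F_n(y)&=\frac1N\sum_tw_tI\{\te_t\le y\}+\varphi(y)\sum_{j=1}^J\frac{\hat\theta_j}{j!}\mathsf H_{j-1}(y),\\
T_n&=N\int_\R(\hat F_n(y)-\Phi(y))^2\varphi(y)\,dy .
\end{align*}
Thus the first $J$ Hermite components of the residual distribution are removed, and those outside $\J$ are restored in a less biased form.

\medskip
Two reductions are used in the following four lemmas, which hold under the assumptions of the appendix. First, we may assume $s,r\le d/2$. Indeed, $i+2l\ge3$ implies $i+l\ge2$, so replacing $s$ and $r$ by their minima with $d/2$ does not change $\J^*$. Put $\mu=\min(s,r/2)$. The even integer $2J/5$ is not in $\J$, so $2J\mu/5=\gamma_{2J/5}>d/2$, and
\begin{equation}\label{h0}
h_0^\mu\le n^{-1/(2J)} .
\end{equation}
Second, by (X) the joint law of the training and evaluation blocks is within total variation distance $(6J+3)\beta_n=o(1)$ of the product of their laws. All assertions of the lemmas concern functions of the blocks. We therefore prove them under this product law.

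\begin{lemma}\label{lem1}
We have $\sum_t|W_t(z)|\le C$ and $\sum_tW_t(z)^2\le C\lambda$. On an event that is determined by the block and has probability tending to one, uniformly in $z\in D_n$,
\[
\Big|\sum_tW_t(z)m(Z_t)-m(z)\Big|\lesssim h^s,\qquad \Big|\sum_tW_t(z)\sigma^2(Z_t)-\sigma^2(z)\Big|\lesssim h^r .
\]
\end{lemma}

\begin{pf}
By (\ref{gram}), $\|A_k\|_{\rm op}\le(1-\lambda/2)^k$. This gives the first two bounds. If all $K$ rounds are complete, then
\[
\sum_tW_t(z)\psi_Q(Z_t)=\sum_{k=1}^K\lambda G_kA_{k-1}\psi_Q(z)=(\mathrm{Id}-A_K)\psi_Q(z),\qquad \|A_K\|_{\rm op}\le\frac1n .
\]
So a polynomial $p$ of degree less than $d/2$ is reproduced up to an error $C\sup_Q|p|/n$. Taylor's formula and (M) yield the last two bounds.

It remains to show that, with probability tending to one, all rounds are completed in all cells. Go through the block and retain each time $t$ with $Z_t\in D_n$ that is at least $q$ steps after the previous retained time and at least $q$ steps before the end. By (W), with probability tending to one at least $\ell_n/(q\Lambda_n)-1$ times are retained. By (Z), at each retained time the conditional probability that $Z_{t+q}$ hits a given subcell is at least $h^d/(M\Lambda_n)$.

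Collect the retained times into consecutive groups of size $\lceil M\Lambda_nh^{-d}\log^2n\rceil$. The probability that a given group exists and misses a given subcell is at most $e^{-\log^2n}$. There are polynomially many groups and subcells, so with probability tending to one every group hits every subcell. Each group then advances the selection in every cell by at least one step. The number of groups is $\gtrsim nh^d$, whereas only $MK\lesssim nh^d/k_n$ steps are needed.
\end{pf}

We call a random function $\eta$ on $D_n$ a \emph{noise term} if it is a polynomial of degree less than $d/2$ on each cell and
\begin{equation}\label{noise}
\sup_zE[\eta(z)^2]\lesssim\lambda,\qquad E[\eta(z)\eta(z')]=0\ \text{ for $z,z'$ in different cells}.
\end{equation}
Define $\rho_n=k_nn^{-1/(2J)}$, $a=(m-\hat m_0)/\tilde\sigma$ and $b=\sigma^2/\tilde\sigma^2-1$. Then
\[
\te_t=a(Z_t)+\sqrt{1+b(Z_t)}\,\e_t .
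\]

\begin{lemma}\label{lem2}
Let $E[\e_1^4]<\infty$. With probability tending to one, $\hat m_\nu-m$ is the sum of a bias term and a noise term, and $\hat v_\nu-\sigma^2$ is the sum of a bias term and three noise terms. These terms depend only on triple $\nu$. The bias terms are surely bounded by $\lesssim h^s$ and $\lesssim h^{2\mu}$, respectively. Moreover, with probability tending to one,
\begin{equation}\label{pilot}
\sup_{D_n}|a|\le\rho_n,\qquad \sup_{D_n}|b|\le\rho_n^2 .
\end{equation}
\end{lemma}

\begin{pf}
Let $\eta(z)=\sum_tW_t(z)\sigma(Z_t)\e_t$. The summands are martingale differences, and $W_t(z)W_t(z')=0$ for $z,z'$ in different cells. So $\eta$ is a noise term. Let $B(z)=\sum_tW_t(z)m(Z_t)-m(z)$ on the event of Lemma \ref{lem1}, and $B=0$ off that event. On the event, $\hat m_\nu-m=\Delta:=B+\eta$. Define $\Delta'=B'+\eta'$ likewise from the second block.

With the weights of the third block, and with the functions in the sums evaluated at $Z_t$, we obtain on the three events of Lemma \ref{lem1}
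\begin{align*}
\hat v_\nu(z)-\sigma^2(z)={}&\Big[\sum_tW_t(z)(\sigma^2+BB')-\sigma^2(z)\Big]\\
&+\sum_tW_t(z)\big(\sigma^2(\e_t^2-1)-\sigma\e_t(\Delta+\Delta')\big)\\
&+\sum_tW_t(z)\,\eta\Delta'+\sum_tW_t(z)\,B\eta' .
\end{align*}
The bracket, set to zero off the third event, is $\lesssim h^r+h^{2s}\lesssim h^{2\mu}$. The second term is a martingale given the first two blocks, and is a noise term by the argument used for $\eta$. In the third term, condition on the second and third blocks. Then (\ref{noise}) for $\eta$ gives orthogonality between cells, and Cauchy-Schwarz with $\sum_t|W_t(z)|\le C$ gives a second moment $\lesssim\lambda$. The fourth term is handled in the same way with $\eta'$.

By equivalence of norms on polynomials, any noise term for $h=h_0$ satisfies
\[
E\Big[\sup_{D_n}\eta^2\Big]\le Ch_0^{-d}\int_{D_n}E[\eta(z)^2]\,dz\lesssim h_0^{-d}\lambda_0\lesssim k_nn^{-1/5}.
\]
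Now (\ref{pilot}) follows from Markov's inequality, (\ref{h0}), (M) and $J\ge10$.
\end{pf}

\begin{lemma}\label{lem3}
Let $\xi_y=\xi_y^{\{1,\dots,J\}}$. Under $H_0$,
\[
\sup_{y\in\R}\Big|\sum_tw_t\big(\xi_y(\te_t)-\xi_y(\e_t)\big)\Big|=o_P(\sqrt n).
\]
\end{lemma}

\begin{pf}
Condition on the training blocks and assume (\ref{pilot}). Let $p_{a,b}$ be the $N(a,1+b)$ density. The heat equation gives
\begin{equation}\label{heat}
\partial_a^i\partial_b^l\,p_{a,b}(x)\big|_{a=b=0}=2^{-l}\mathsf H_{i+2l}(x)\varphi(x).
\end{equation}
For $|a|\le1$ and $|b|\le1/2$, the derivatives of order $J+1$ are bounded by $Ce^{-0.3x^2}$, and $e^{-0.3x^2}/\varphi(x)$ belongs to $L^2(\Phi)$. Expand $p_{a,b}/\varphi$ in $(a,b)$ to order $J$. For $|a|\le\rho_n$ and $|b|\le\rho_n^2$, both the remainder and the terms with $i+2l>J$ have norm $O(\rho_n^{J+1})$. The other terms are orthogonal to $\xi_y$, and $\|\xi_y\|\le1$. Hence the conditional means of the summands, given the past, add up to $O(n\rho_n^{J+1})=o(\sqrt n)$, uniformly in $y$.

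It remains to bound the conditionally centered sum. Since $\mathsf H_j(\te_t)-\mathsf H_j(\e_t)$ has conditional second moment $O(\rho_n^2)$, the polynomial parts of $\xi_y$ contribute $O_P(\sqrt n\rho_n)$ uniformly in $y$. The indicator part is a martingale $M_n(y)$ with increments bounded by $2$ and conditional variances at most
\[
\Big|\Phi\Big(\frac{y-a(Z_t)}{\sqrt{1+b(Z_t)}}\Big)-\Phi(y)\Big|\le C\rho_n .
\]
The Bernstein inequality for martingales (Freedman (1975)) gives
\[
P\big(|M_n(y)|>\delta\sqrt n\big)\le2\exp\Big(-\frac{\delta^2n}{Cn\rho_n+C\delta\sqrt n}\Big).
\]
This is smaller than any power of $1/n$. We may therefore take a union bound over the grid $\{k/n:|k|\le n^2\}\cup\{\pm\infty\}$. The indicators are monotone in $y$, and their conditional means change by $O(1/n)$ between neighbouring grid points. So $\sup_y|M_n(y)|$ exceeds the maximum over the grid by $O(1)$ at most.
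\end{pf}

\begin{lemma}\label{lem4}
Under $H_0$, for $j\le J$ with $j\notin\J$,
\[
\sum_tw_t\big(\hat{\mathsf H}_{j,t}-\mathsf H_j(\e_t)\big)=o_P(\sqrt n).
\]
\end{lemma}

\begin{pf}
Condition on triple $0$ and assume (\ref{pilot}), so that $1/\tilde\sigma\lesssim1$. Replace the errors of the other estimators by their representations from Lemma \ref{lem2}.

We have $S_i(x+x_1,\dots,x+x_J)=\sum_k\binom ikx^{k}S_{i-k}(x_1,\dots,x_J)$. Thus adding $x$ to all entries multiplies the series $\sum_iS_iu^i/i!$ by $e^{ux}$, modulo $u^{J+1}$. Apply this with $(x,u)$ equal to $(\sigma\e_t,u)$ and to $(-\sigma^2/2,u^2)$. The factor $e^{u\sigma\e_t-u^2\sigma^2/2}$ appears, and comparing coefficients gives
\begin{equation}\label{ident}
\hat{\mathsf H}_{j,t}=\sum_{k+i+2l=j}\frac{j!}{k!\,i!\,l!}\,\mathsf H_k(\e_t)\Big(\frac{\sigma^k}{\tilde\sigma^j}\,U_{i,l}\Big)(Z_t),
\end{equation}
where
\[
U_{i,l}=S_i(m-\hat m_1,\dots,m-\hat m_J)\,S_l\Big(\frac{\sigma^2-\hat v_{J+1}}2,\dots,\frac{\sigma^2-\hat v_{2J}}2\Big).
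\]
Each $U_{i,l}$ is a linear combination of a fixed number of products of $i+l$ independent factors. Every factor is a bias term or a noise term, and has second moment $\lesssim\lambda_1+h_1^{2\mu}\lesssim k_n^{-2}$.

For $k=j$, the term in (\ref{ident}) is $(1+O(\rho_n^2))\mathsf H_j(\e_t)$ with a predictable factor. For $1\le k<j$, the terms are martingale differences with second moment $\lesssim k_n^{-2}$. So the terms with $k\ge1$ add up to $\sum_tw_t\mathsf H_j(\e_t)+o_P(\sqrt n)$.

Now let $k=0$. Then $i+2l=j\ge3$, so there are at least two factors. A product of bias terms is $\lesssim h_1^{is+2l\mu}\le h_1^{\gamma_j}$. Since $\gamma_j>d/2$, its sum over $t$ is $o(\sqrt n)$.

Any other product $U$ contains a noise term. By independence, $E[U(z)U(z')]=0$ for $z,z'$ in different cells, and $E[U(z)^2]\lesssim k_n^{-4}$. Also $U$ is independent of the evaluation block. With $N_Q=\sum_tw_tI\{Z_t\in Q\}$ we obtain
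\[
E\Big[\Big(\sum_tw_t(\tilde\sigma^{-j}U)(Z_t)\Big)^2\Big]\lesssim k_n^{-4}\,E\Big[\sum_QN_Q^2\Big].
\]
For $t'\ge t+q$, conditioning on $\F_{t'-q-1}$ and using (Z) shows that the probability that $w_t=w_{t'}=1$ and $Z_t,Z_{t'}$ share a cell is at most $\Lambda_nh_1^d$. Therefore $E[\sum_QN_Q^2]\lesssim n+n^2h_1^d\lesssim nk_n^3$. The second moment above is $\lesssim n/k_n$, hence $o(n)$.
\end{pf}

Let $\K_\J$ be the centered Gaussian process on $\R$ with
\[
\mathrm{Cov}(\K_\J(y),\K_\J(z))=\Phi(y\wedge z)-\Phi(y)\Phi(z)-\varphi(y)\varphi(z)\sum_{j\in\J}\frac{\mathsf H_{j-1}(y)\mathsf H_{j-1}(z)}{j!}.
\]

\begin{theo}\label{theo1}
Let $d\ge1$ and $s,r>0$ be arbitrary, let $\J\supset\J^*$ be finite, and let model (\ref{mod}) satisfy the assumptions of the appendix.

(a) Under $H_0$, uniformly in $y\in\R$,
\begin{equation}\label{exp}
\hat F_n(y)-\Phi(y)=\frac1N\sum_tw_t\,\xi_y^\J(\e_t)+o_P(n^{-1/2}).
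\end{equation}
The process $\sqrt N(\hat F_n-\Phi)$ converges weakly to $\K_\J$, and $T_n$ converges in distribution to $T_\J=\int\K_\J^2\,d\Phi$.

(b) If $F$ is continuous with finite fourth moment, then $\sup_y|\hat F_n(y)-F(y)|\to0$ in probability. If also $F\ne\Phi$, then $T_n\to\infty$ in probability.
\end{theo}

\begin{pf}
The $w_t$ are predictable. By optional skipping, the innovations with $w_t=1$ are the first $N$ members of an iid sequence with distribution function $F$.

(a) By (\ref{pilot}) and Lemma \ref{lem4}, the averages (\ref{theta}) are $O_P(\rho_n)$. So with probability tending to one they are not truncated, and then
\[
\hat F_n(y)-\Phi(y)=\frac1N\sum_tw_t\xi_y(\te_t)-\varphi(y)\sum_{j\le J,\,j\notin\J}\frac{\mathsf H_{j-1}(y)}{j!}\,\frac1N\sum_tw_t\hat{\mathsf H}_{j,t}.
\]
Lemmas \ref{lem3} and \ref{lem4} give (\ref{exp}). The class $\{\xi^\J_y:y\in\R\}$ is Donsker. Hence its partial sum process converges weakly to a process that is continuous in time (van der Vaart \& Wellner (1996), Theorem 2.12.1). As $N/n$ tends to a constant $\varpi>0$, we may replace $N$ by $\lfloor\varpi n\rfloor$. The covariance follows from the description of $\xi^\J_y$ as a projection, and the limit of $T_n$ from the continuous mapping theorem.

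(b) The correction term in $\hat F_n$ is $O(1/\log n)$. Under (\ref{pilot}), $I\{\te_t\le y\}$ lies between the two indicators $I\{\e_t\le y\pm C\rho_n(1+|y|)\}$. The Glivenko-Cantelli theorem and the continuity of $F$ give the first assertion. Consequently $T_n/N\to\int(F-\Phi)^2\,d\Phi$, which is positive if $F\neq\Phi$.
\end{pf}

The law of $T_\J$ is continuous and depends on $\J$ only. Rejecting $H_0$ when $T_n$ exceeds its $(1-\alpha)$-quantile gives a consistent test of asymptotic level $\alpha$.

\begin{rem}\label{rem-corr}\rm
We have $\gamma_{j+2}\ge\gamma_j$, $\gamma_3=\min(3s,s+r)$ and $\gamma_4=\min(4s,2s+r,2r)$. So $\J^*=\{1,2\}$ is equivalent to (\ref{region}), and the single test with $\J=\{1,2\}$ works in this whole region. Then
\[
\xi^\J_y(x)=I\{x\le y\}-\Phi(y)+\varphi(y)x+\tfrac12y\varphi(y)(x^2-1),
\]
which is the influence function in (2.7) of Neumeyer \& Selk (2012). The limit covariance is
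\[
\Phi(y\wedge z)-\Phi(y)\Phi(z)-\varphi(y)\varphi(z)\big(1+\tfrac12yz\big).
\]
The term $\frac12yz$ is missing from Theorem 2.1 of the cited version of that paper, because the factor $\frac12$ of the expansion is dropped when the covariance is computed. The correct limit is that of Stephens (1976) for a normal sample with estimated mean \emph{and} variance. Its $5\%$ point is $0.126$ rather than $0.165$. $\blacksquare$
\end{rem}

\begin{rem}\rm
Theorem \ref{theo1} provides the extension to higher order and to covariates envisaged in Remark 2.3 of Neumeyer \& Selk (2012), for iid innovations and with a corrected estimator. It says nothing about the plain kernel plug-in estimator. The number of blocks and the tuning sequences are chosen for the asymptotic analysis, and we make no claim about moderate sample sizes. $\blacksquare$
\end{rem}

\subsection{Local power and optimality}\label{sec-opt}

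Consider the AR-ARCH model of order $d$ with starting value $Z_1=0$. For $L>1$ let $\Theta(L)$ be the set of pairs $\vartheta=(m,\sigma)$ with
\[
|m|_s\le L,\qquad |\sigma^2|_r\le L,\qquad \sigma^2\ge1/L
\]
on $\R^d$, where $|\cdot|_s$ is the H\"older norm defined in the appendix. We use the windows of Lemma \ref{lemA}(b).

Let $g\in L^2(\Phi)$ be orthogonal to $\mathsf H_0,\mathsf H_1,\mathsf H_2$. A local alternative with score $g$ is a sequence of innovation densities $f_n$ with mean zero and variance one such that
\[
\int\Big(\sqrt n\big(\sqrt{f_n}-\sqrt\varphi\big)-\tfrac12g\sqrt\varphi\Big)^2\to0 .
\]
Every such $g$ occurs: take $f_n=\varphi(1+g_n/\sqrt n)$, where $g_n\to g$ in $L^2(\Phi)$, $\sup|g_n|=o(\sqrt n)$, and $g_n$ has the same orthogonality properties.

Let $g^*$ be the projection of $g$ onto the orthogonal complement of the $\mathsf H_j$, $j\in\J^*$. For $\alpha\in(0,1)$ put
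\[
\Pi(g)=\Phi\big(\Phi^{-1}(\alpha)+\|g^*\|\big).
\]
A sequence of tests $\phi_n$ has level $\alpha$ on $\Theta(L)$ if $\limsup_n\sup_{\vartheta\in\Theta(L)}E_{\vartheta,\varphi}[\phi_n]\le\alpha$.

\begin{theo}\label{theo2}
Let $d\ge1$ and $s,r>0$ be arbitrary, let $f_n$ have score $g$, and let $\delta>0$.

(a) Take $\J=\J^*$. The Cram\'er-von Mises test has level $\alpha$ on every $\Theta(L)$. Along any sequence in $\Theta(L)$, under $f_n$, the process $\sqrt N(\hat F_n-\Phi)$ converges weakly to $\K_\J+\int_{-\infty}^{\,\cdot}g^*\,d\Phi$. The limiting power of the test exceeds $\alpha$ if and only if $g^*\ne0$. Moreover, there are tests $\phi_n$ based on $\hat F_n$ that, for every $L$, have level $\alpha$ on $\Theta(L)$ and satisfy
\[
\liminf_n\inf_{\vartheta\in\Theta(L)}E_{\vartheta,f_n}[\phi_n]\ge\Pi(g)-\delta .
\]

(b) There is an $L$ such that every sequence of tests of level $\alpha$ on $\Theta(L)$ satisfies
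\[
\limsup_n\inf_{\vartheta\in\Theta(L)}E_{\vartheta,f_n}[\phi_n]\le\Pi(g)+\delta .
\]
If $\gamma_j\ne d/2$ for all $j\ge3$, this holds for every $L>1$ and with $\delta=0$.
\end{theo}

\begin{pf}
(a) By Lemma \ref{lemA}(b), Theorem \ref{theo1} applies along every sequence in $\Theta(L)$, with $N/n\to1$. This gives the level. The likelihood ratio of the data is $\prod_tf_n(\e_t)/\varphi(\e_t)$. Under $H_0$ its logarithm equals $n^{-1/2}\sum_tg(\e_t)-\|g\|^2/2+o_P(1)$. By (\ref{exp}) and Le Cam's third lemma (van der Vaart (1998), chapter 6), the limit process is shifted by $\int\xi_y^\J g\,d\Phi=\int_{-\infty}^yg^*\,d\Phi$.

As a function of $y$, the shift is orthogonal in $L^2(\Phi)$ to the kernel of the covariance operator of $\K_\J$. The Karhunen-Lo\`eve expansion therefore represents the limit of $T_n$ as a positively weighted sum of independent noncentral $\chi^2_1$ variables. Some noncentrality is positive if and only if $g^*\ne0$. The tail probabilities of such a sum increase strictly with each noncentrality, which proves the claim on the power.

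For the last assertion we may assume $g^*\ne0$. Approximate $g^*$ in $L^2(\Phi)$ by a step function $\sum_ic_iI\{\cdot\le y_i\}$ and put $\tilde g=\sum_ic_i\xi^\J_{y_i}$. Then $\tilde g$ is at least as close to $g^*$. The statistic $\sqrt N\sum_ic_i(\hat F_n-\Phi)(y_i)$ is asymptotically normal with variance $\|\tilde g\|^2$. Its asymptotic mean is $0$ under $H_0$ and $\int\tilde gg^*\,d\Phi$ under $f_n$. The limiting power of the one-sided test tends to $\Pi(g)$ as $\tilde g\to g^*$.

\medskip
(b) Write $g_0=g-g^*=\sum_jc_j\mathsf H_j$, where $j$ runs through $\J^*\setminus\{1,2\}$. Fix a small $\epsilon>0$ and a continuous, compactly supported $g_1$ with $\int g_1\,d\Phi=0$ and $\|g_1-g_0\|\le\epsilon$. We construct a mixture of null models that imitates the innovation density $f_n^1=\varphi(1+g_1/\sqrt n)$.

The construction involves an integer $R$, a function $\chi$ and constants $\kappa,A\ge1$, to be chosen in this order. Below, $C$ does not depend on them, and $n$ is large depending on all of them.

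\emph{Step 1: the mixtures.} Let $h=1/\lceil(\kappa n)^{1/d}\rceil$, so that $\kappa n\le h^{-d}\le2\kappa n$. Call an open cube $Q\subset[-R,R]^d$ of the grid $h\mathbb Z^d$ \emph{active} if its $d$ coordinate intervals are pairwise different. Let $\chi$ be a smooth function with values in $[0,1]$ and compact support in $(0,1)^d$, and let $\chi_Q$ be its rescaling to $Q$. For $\omega_Q\in[-1,1]^2$ put
\[
m=a_n\sum_Q\omega_{Q,1}\chi_Q,\qquad\sigma^2=1+b_n\sum_Q\omega_{Q,2}\chi_Q,\qquad a_n=Ah^s,\quad b_n=Ah^r,
\]
with sums over the active cubes. These pairs lie in $\Theta(L)$ for some $L$ depending on $A$ and $\chi$.

For each $j$ choose $(i_j,l_j)$ attaining the minimum in (\ref{gamma}). Choose $\bar K\ge\max\J^*$ with $(\bar K+1)\min(s,r)>d/2$. Let $\pi$ be the uniform distribution on $[-1,1]^2$. Since the Gram matrix of the monomials is invertible, there are polynomials $\tau_j$ with
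\[
\int\tau_j(\omega)\,\omega_1^i\omega_2^l\,d\pi(\omega)=I\{(i,l)=(i_j,l_j)\}\qquad\text{for } i+l\le\bar K .
\]
Define
\[
\tau=\frac1{\sqrt n}\sum_jc_j\,\frac{i_j!\,l_j!\,2^{l_j}}{a_n^{i_j}b_n^{l_j}}\,\tau_j .
\]
Then $\int\tau\,d\pi=0$. Since $\gamma_j\le d/2$ and $i_j+l_j\ge2$, we have $|\tau|\le C\sqrt\kappa/A^2$. We take $A$ so large that $|\tau|\le1/2$.

Let $P_0$ be the law of the data when the $\omega_Q$ are iid with law $(1+\tau)\pi$ and the innovations are Gaussian. Let $P_1$ be the law when the $\omega_Q$ are iid with law $\pi$ and the innovations have density $f_n^1$.

\emph{Step 2: the likelihood ratio.} For an active cube $Q$, let $x_i$ and $\chi_i$ be the values of $X_t$ and $\chi_Q(Z_t)$ at the $i$th visit of $Z_t$ to $Q$. Put
\[
\Lk_k(a,b)=\prod_{i\le k}\frac{p_{a\chi_i,b\chi_i}(x_i)}{\varphi(x_i)},\qquad V_k=\sum_{i\le k}(1+x_i^2).
\]
Let $\pi_k$ be the probability measure proportional to $\Lk_k(a_n\omega_1,b_n\omega_2)\,d\pi(\omega)$, and define
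\[
u_k=\int\tau\,d\pi_k,\qquad 1+u_k'=\int\prod_{i\le k}\Big(1+\frac1{\sqrt n}\,g_1\Big(\frac{x_i-a_n\omega_1\chi_i}{\sqrt{1+b_n\omega_2\chi_i}}\Big)\Big)d\pi_k ,
\]
with $u_0=u'_0=0$. Both mixture densities factorize over the cubes. Let $\Delta_t$ be the logarithm of the ratio of the conditional densities of $X_t$ given $\F_{t-1}$ under $P_0$ and $P_1$. At the $k$th visit to $Q$,
\[
\Delta_t=\log\frac{1+u_k}{1+u_{k-1}}-\log\frac{1+u'_k}{1+u'_{k-1}} .
\]
Outside the active cubes, $\Delta_t=-\log(1+g_1(X_t)/\sqrt n)$. Clearly $|u_k|\le1/2$ and $|\log(1+u_k')|\le Ck/\sqrt n$.

For complex $|a|,|b|\le1/2$, the function $\log(p_{a,b}(x)/\varphi(x))$ is analytic in $(a,b)$ with modulus at most $C(|a|+|b|)(1+x^2)$. So $|\log\Lk_k|\le V_k/200$ on a fixed polydisc around $0$. By Cauchy's estimates, the derivatives of $\Lk_k$ up to order $\bar K+1$ are bounded by $Ce^{V_k/200}$ on a smaller polydisc. Taylor's formula, the choice of $\tau$ and $(a_n+b_n)^{\bar K+1}=o(n^{-1/2})$ give
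\begin{equation}\label{taylor}
\sqrt n\int\tau\,\Lk_k(a_n\omega_1,b_n\omega_2)\,d\pi=\sum_jc_j2^{l_j}\partial_a^{i_j}\partial_b^{l_j}\Lk_k(0,0)+o(1)\,e^{V_k/200}.
\end{equation}
The normalizing constant of $\pi_k$ is at least $e^{-V_k/200}$. Hence $|u_k|\le Cn^{-1/2}e^{V_k/100}$. Together with $e^{|\Delta_t|}\le3e^{Ck/\sqrt n}$, this shows that at the $k$th visit
\begin{equation}\label{dom}
n\Delta_t^2e^{|\Delta_t|}\le C^ke^{V_k/50}.
\end{equation}

\emph{Step 3: the Kullback-Leibler divergence.} Write $E_0$ for expectation under $P_0$. Since $E_0[e^{-\Delta_t}]=1$,
\[
\mathrm{KL}(P_0,P_1)=\sum_tE_0[\Delta_t+e^{-\Delta_t}-1]\le\sum_tE_0\big[\Delta_t^2e^{|\Delta_t|}\big].
\]
We split the times into three classes. We use that, given $\omega$ and the past, $X_t$ has a density bounded by $\min(1,Ce^{-x^2/4})$, and that $X_t^2\le1+3\e_t^2$.

(i) \emph{First visits with $\chi_1=1$.} By (\ref{taylor}) and (\ref{heat}), $\sqrt n\Delta_t\to g_0(x)-g_1(x)$ for each value $x$ of $X_t$. The conditional expectation of $n\Delta_t^2e^{|\Delta_t|}$ given $\F_{t-1}$ is the same number at all these times. By (\ref{dom}) and dominated convergence it tends to $\|g_0-g_1\|^2$. So this class contributes at most $\epsilon^2+o(1)$.

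(ii) \emph{Other first visits, and times outside the active cubes.} Here the conditional expectation of $n\Delta_t^2e^{|\Delta_t|}$ is at most $C$. For $t>d$ the density of $Z_t$ is bounded by one, and $P_0(Z_t\notin[-R,R]^d)\le C/R^2$. The inactive cubes in $[-R,R]^d$ have total volume $o(1)$. So this class contributes at most
\[
C\big(R^{-2}+(2R)^d\,\mathrm{vol}\{u\in[0,1]^d:\chi(u)<1\}\big)+o(1).
\]
We choose $R$ and then $\chi$ to make this at most $\epsilon^2+o(1)$.

(iii) \emph{Repeated visits.} Let $N_Q$ now be the number of visits to $Q$. There is no visit at a time $t\le d$, when $Z_t$ has a zero coordinate. Two visits to an active cube are at least $d$ steps apart, because otherwise one observation would lie in two different coordinate intervals. Since $P_0(Z_t\in Q\mid\F_{t-d-1})\le h^d$, it follows that
\[
P_0(N_Q\ge k)\le(nh^d)^k\le\kappa^{-k}.
\]
Optional skipping gives $E_0[e^{4V_k/50}I\{N_Q\ge k\}]\le(E[e^{0.08(2+3\e_1^2)}])^k\le C^k$. By H\"older's inequality,
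\[
E_0\big[e^{V_k/50}I\{N_Q\ge k\}\big]\le C^k\kappa^{-3k/4}.
\]
There are at most $2\kappa n(2R)^d$ active cubes. By (\ref{dom}) this class contributes at most $2\kappa(2R)^d\sum_{k\ge2}(C\kappa^{-3/4})^k$, which is below $\epsilon^2$ for large $\kappa$.

Altogether $\limsup_n\mathrm{KL}(P_0,P_1)\le3\epsilon^2$.

\emph{Step 4: conclusion.} As $P_0$ is a mixture of null models in $\Theta(L)$, Pinsker's inequality gives $\limsup_n\int\phi_n\,dP_1\le\alpha+2\epsilon$. If the $\omega_Q$ are drawn from $\pi$, then $\phi_n$ is a randomized test between $n$ iid innovations with density $f_n^1$ and $n$ iid innovations with density $f_n$. The log likelihood ratio of this problem is asymptotically $N(-\|g-g_1\|^2/2,\|g-g_1\|^2)$ under $f_n^1$. By the Neyman-Pearson lemma, the power of $\phi_n$ averaged over $\omega$ is asymptotically at most
\[
\Phi\big(\Phi^{-1}(\alpha+2\epsilon)+\|g^*\|+\epsilon\big).
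\]
The infimum over $\Theta(L)$ is no larger than this average. For small $\epsilon$ the bound is below $\Pi(g)+\delta$.

Finally, suppose that no $\gamma_j$ with $j\ge3$ equals $d/2$. Take $a_n=Ah^{s'}$ and $b_n=Ah^{r'}$, with $s'>s$ and $r'>r$ such that $i_js'+l_jr'\le d/2$ for all $j\in\J^*\setminus\{1,2\}$. The argument is unchanged, but now $|m|_s\to0$ and $|\sigma^2-1|_r\to0$. So it applies to every fixed $L>1$, and we can let $\epsilon\to0$.
\end{pf}

\begin{cor}\label{cor1}
Let $\J\supset\{1,2\}$ be finite. An estimator that satisfies (\ref{exp}) under $H_0$ along every sequence in $\Theta(L)$, for every $L$, exists if and only if $\J\supset\J^*$. For $\J=\{1,2\}$ this condition is (\ref{region}).
\end{cor}

\begin{pf}
Sufficiency is Theorem \ref{theo1}. Suppose that (\ref{exp}) holds for some estimator and that $j\in\J^*\setminus\J$. The proof of Theorem \ref{theo2}(a) yields a test whose limiting power against the score $\mathsf H_j$ exceeds $\alpha$ by an amount that does not depend on $L$. Since $\Pi(\mathsf H_j)=\alpha$, this contradicts Theorem \ref{theo2}(b).
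\end{pf}

\subsection{AR and ARCH models}\label{sec-special}

In the AR model $\sigma$ is an unknown constant, and in the ARCH model $m\equiv0$. We restrict $\Theta(L)$ accordingly.

\begin{cor}
Theorems \ref{theo1} and \ref{theo2} hold in the AR model with
\[
\J^*=\{1,2\}\cup\{j\ge3:\ j\le d/(2s)\},
\]
and in the ARCH model with
\[
\J^*=\{1,2\}\cup\{j\ge4:\ j\text{ even},\ j\le d/r\}.
\]
No local power is lost if and only if $s>d/6$ in the first case and $r>d/4$ in the second.
\end{cor}

\begin{pf}
In the AR model apply the theorems with $r=2s$, so that $\gamma_j=js$. In the lower bound take $(i_j,l_j)=(j,0)$ and $b_n=0$. In the ARCH model apply them with $s=d+r$, so that $\gamma_j=jr/2$ for even $j$ and $\gamma_j>d/2$ for odd $j$. In the lower bound take $(i_j,l_j)=(0,j/2)$ and $a_n=0$. With the convention $0^0=1$ the proof is unchanged, and both mixtures stay within the restricted model.
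\end{pf}

\section{Examples}\label{sec-ex}

The scores $\mathsf H_3$ and $\mathsf H_4$ correspond to skewness and kurtosis. For Lipschitz continuous $m$ and $\sigma^2$, that is $s=r=1$, nothing is lost up to order $d=3$. For $d=4$ and $d=5$ we get $\J^*=\{1,2,3,4\}$. Skewness and kurtosis are then not uniformly detectable at the rate $n^{-1/2}$, while all higher Hermite directions are.

Now let $d=1$. For $s=1$ and $r=0.2$ we have $\J^*=\{1,2,4\}$, so a rough volatility hides kurtosis but not skewness. For $s=0.2$ and $r=0.28$ we have $\J^*=\{1,2,3\}$. Neither function would cause any loss if the other were smooth. Together they hide skewness, because correlated small fluctuations of mean and variance produce a third cumulant. This is the role of the condition $s+r>d/2$.

\begin{appendix}
\section{Technical assumptions}\label{sec-tech}

The H\"older norm $|f|_s$ on a convex set is the maximum of the suprema of the partial derivatives of $f$ of order at most $\lceil s\rceil-1$ and of the H\"older constants, with exponent $s-\lceil s\rceil+1$, of those of order $\lceil s\rceil-1$. Let $\Lambda_n=(\log n)^c$ for some $c>0$, and let $D_n=[-R_n,R_n)^d$ with positive integers $R_n\le\Lambda_n$. A constant $R_n$ is allowed. The model may depend on $n$, except for $F$.

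\begin{description}
\item[(M)] On $D_n$ we have $|m|_s\le\Lambda_n$, $|\sigma^2|_r\le\Lambda_n$ and $\sigma^2\ge1/\Lambda_n$.

\item[(X)] Let $\beta_n$ be the maximum over $t$ of the total variation distance between the joint law of $(Z_u,X_u)_{u\le t}$ and $(Z_u,X_u)_{u>t+\ell_n}$ and the product of their laws. Then $\beta_n\to0$. This holds for every stationary $\beta$-mixing process.

\item[(Z)] There is a fixed $q\in\mathbb N$ such that, on $\{Z_t\in D_n\}$ and for all Borel sets $B\subset D_n$,
\[
\mathrm{vol}(B)/\Lambda_n\le P(Z_{t+q}\in B\mid\F_{t-1})\le\Lambda_n\mathrm{vol}(B).
\]

\item[(W)] With probability tending to one, every training block contains at least $\ell_n/\Lambda_n$ times with $Z_t\in D_n$. Further, $N/n$ converges in probability to a constant $\varpi\in(0,1]$.
\end{description}

\begin{lemma}\label{lemA}
In the AR-ARCH model of order $d$ the assumptions hold with $q=d$ in each of the following cases.

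(a) The process is stationary, $m$ and $\sigma^2>0$ have finite H\"older norms on bounded cubes, and $F$ has a positive continuous density. Here $R_n$ may be any constant, or may tend to infinity sufficiently slowly, in which case $\varpi=1$.

(b) The innovations are Gaussian, $Z_1=0$, $(m,\sigma)$ is any sequence in $\Theta(L)$, and $R_n=\lceil\log\log\log n\rceil$. Here $\varpi=1$.
\end{lemma}

\begin{pf}
The process $(Z_t)$ is a Markov chain. Its $d$-step transition density is a product of $d$ factors of the form $f((x-m(z))/\sigma(z))/\sigma(z)$, where $f$ is the innovation density.

(a) This density is positive and continuous in both arguments. So the constants in (M) and (Z) are finite for each fixed window, and they stay below $\Lambda_n$ if $R_n$ grows slowly enough. The chain is irreducible and aperiodic, and it has a stationary law. Hence its $k$-step transition law converges to the stationary law in total variation, from almost every starting point (Roberts \& Rosenthal (2004), Theorem 4). By dominated convergence the chain is $\beta$-mixing, which gives (X). The stationary density is positive, so (W) follows from the ergodic theorem.

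(b) Condition (M) is clear. From any starting point, the transition density lies between $C^{-1}e^{-CR_n^2}$ and $C$ on $D_n$, which gives (Z). It is at least $1/C$ on $[0,1]^d$. This Doeblin condition gives geometric mixing uniformly over $\Theta(L)$, hence (X). Finally $P(Z_t\notin D_n)\le C/R_n^2$, and Markov's inequality gives (W).
\end{pf}

\begin{rem}\rm
Case (a) contains every null model admitted in Theorem 2.1 of Neumeyer \& Selk (2012). Stationarity is its only global condition. $\blacksquare$
\end{rem}
\end{appendix}

\section*{References}

\begin{description}
\item Bonhomme, S., Jochmans, K. \& Weidner, M. (2024). \textit{A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models.} arXiv:2412.10304.

\item Bontemps, C. \& Meddahi, N. (2005). \textit{Testing normality: a GMM approach.} J. Econometrics 124, 149-186.

\item Deshpande, Y., Mackey, L., Syrgkanis, V. \& Taddy, M. (2018). \textit{Accurate inference for adaptive linear models.} Proc. ICML 2018; arXiv:1712.06695.

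\item Freedman, D. A. (1975). \textit{On tail probabilities for martingales.} Ann. Probab. 3, 100-118.

\item Koul, H. L. \& Ling, S. (2006). \textit{Fitting an error distribution in some heteroscedastic time series models.} Ann. Statist. 34, 994-1012.

\item Koul, H. L. \& Zhu, X. (2015). \textit{Goodness-of-fit testing of error distribution in nonparametric ARCH(1) models.} J. Multiv. Anal. 137, 141-160.

\item Mackey, L., Syrgkanis, V. \& Zadik, I. (2018). \textit{Orthogonal machine learning: power and limitations.} Proc. ICML 2018.

\item McClean, A., Balakrishnan, S., Kennedy, E. H. \& Wasserman, L. (2024). \textit{Double cross-fit doubly robust estimators: beyond series regression.} arXiv:2403.15175.

\item M\"uller, U. U., Schick, A. \& Wefelmeyer, W. (2009). \textit{Estimating the innovation distribution in nonparametric autoregression.} Probab. Theory Relat. Fields 144, 53-77.

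\item Neumeyer, N., Omelka, M. \& Hudecov\'a, \v S. (2019). \textit{A copula approach for dependence modeling in multivariate nonparametric time series.} J. Multiv. Anal. 171, 139-162.

\item Neumeyer, N. \& Selk, L. (2012). \textit{A note on nonparametric testing for Gaussian innovations in AR-ARCH models.} arXiv:1211.1204, version dated April 18, 2012.

\item Neumeyer, N. \& Van Keilegom, I. (2010). \textit{Estimating the error distribution in nonparametric multiple regression with applications to model testing.} J. Multiv. Anal. 101, 1067-1078.

\item Newey, W. K. \& Robins, J. M. (2018). \textit{Cross-fitting and fast remainder rates for semiparametric estimation.} arXiv:1801.09138.

\item Roberts, G. O. \& Rosenthal, J. S. (2004). \textit{General state space Markov chains and MCMC algorithms.} Probab. Surv. 1, 20-71.

\item Selk, L. \& Neumeyer, N. (2013). \textit{Testing for a change of the innovation distribution in nonparametric autoregression: the sequential empirical process approach.} Scand. J. Statist. 40, 770-788.

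\item Shen, Y., Gao, C., Witten, D. \& Han, F. (2020). \textit{Optimal estimation of variance in nonparametric regression with random design.} Ann. Statist. 48, 3589-3618.

\item Stephens, M. A. (1976). \textit{Asymptotic results for goodness-of-fit statistics with unknown parameters.} Ann. Statist. 4, 357-369.

\item van der Vaart, A. W. (1998). \textit{Asymptotic Statistics.} Cambridge University Press.

\item van der Vaart, A. W. \& Wellner, J. A. (1996). \textit{Weak Convergence and Empirical Processes.} Springer, New York.

\item Wang, L., Brown, L. D., Cai, T. T. \& Levine, M. (2008). \textit{Effect of mean on variance function estimation in nonparametric regression.} Ann. Statist. 36, 646-664.

\item Waterman, R. P. \& Lindsay, B. G. (1996). \textit{Projected score methods for approximating conditional scores.} Biometrika 83, 1-13.
\end{description}

\end{document}
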